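# Error Bounds for Tensor Reduction with a Diagonal Core

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal error of tensor reduction with a full core can be bounded on both sides by covariance eigenvalues. When the factors are orthonormal and the core is diagonal, these eigenvalues no longer suffice. We identify the missing quantity, an explicit number Δ computed from the SVDs of the three unfoldings. For every real 3D tensor, the optimal squared error with k terms equals the eigenvalue tail plus Δ, up to absolute constant factors. No assumption is made on size, spectral gaps, conditioning or noise level. The analysis extends to D-1 factorizations with d ≥ 3 compressed indices and an uncompressed data index, where the two bounds differ by a factor O(d). The constant in the lower bound is explicit. The one in the upper bound is large, and we do not compute it.

## 1. Introduction

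Ding, Huang and Luo [6] study a tensor reduction objective with two kinds of core. One is the full core of the high order SVD (HOSVD). The other is the diagonal core of a sum of rank-1 terms, used for image coding in [15]. They derive error bounds in the style of the Eckart-Young theorem [7], but their argument covers only the full core. The diagonal core is the closer analogue of the SVD, and we ask what its error formula is.

A tensor with orthonormal factors and a diagonal core is called orthogonally decomposable, or *odeco*. Kolda [12] and Chen and Saad [4] studied approximation by such tensors. Boralevi *et al.* [3] proved that real odeco tensors are exactly the solutions of certain quadratic equations. This decides whether the error is zero, but does not estimate it. Perturbation and recovery results [2, 13, 14] start from the assumption that a nearby odeco tensor exists.

Two lines of work deduce exact structure from approximate equations. The bounds for almost commuting matrices in the normalized Frobenius norm [8, 9] depend on the number of matrices, which here grows with the tensor. Kitaev [11] proves dimension-free stability of approximate C\*-algebras, assuming that the axioms hold uniformly in operator norm. In our problem only the total squared violation is controlled, and the components may have very different sizes. We borrow from [10, 11] the strategy of alternating a lossy step with an error reduction step.

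To our knowledge, no formula for the optimal diagonal-core error with dimension-free constants has been published. Our contributions are the following.

1) We give such a formula for all real 3D tensors and all feasible numbers of terms.

2) We prove a dimension-free stability theorem, linear in the residual, for a normalized form of the equations of [3].

3) We extend the bounds to D-1 factorizations with at least three compressed indices, such as collections of videos.

## 2. Error analysis of diagonal-core factorization

All tensors are real. We write $\|\cdot\|$ for the Euclidean or Frobenius norm. For a family of matrices, it is the root of the sum of the squared norms. The constants in $\lesssim$ and $O(\cdot)$ are absolute.

### 2.1. 2D tensor

For a matrix $X$, a diagonal core costs nothing. The optimal squared error with $k$ terms is the sum of the eigenvalues of $XX^T$ after the $k$ largest [7].

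### 2.2. 3D tensor

For $X\in\mathbb R^{n_1\times n_2\times n_3}$ and $1\le k\le\min_i n_i$, let

$$J_k=\min\Big\|X-\sum_{p=1}^k m_p\,u_p\otimes v_p\otimes w_p\Big\|^2,$$

where each of $\{u_p\},\{v_p\},\{w_p\}$ is orthonormal. Let $X_{(i)}$ be the unfolding with $n_i$ rows. Let $\tau_k$ be the sum of the eigenvalues of $X_{(1)}X_{(1)}^T$ after the $k$ largest. Put

$$\sigma_i=(X_{(i)}X_{(i)}^T)^{1/2},\qquad R_i=(X_{(i)}^TX_{(i)})^{1/2}.$$

Functions of $\sigma_i$ act on tensors along index $i$. The rows and columns of $R_i$ are indexed by pairs, and its partial transpose is $(R_i^\Gamma)_{bc,b'c'}=(R_i)_{bc',b'c}$.

Let $M$ be the HOSVD core, that is, $X$ written in eigenbases of $\sigma_1,\sigma_2,\sigma_3$. Denote the eigenvalues by $s_{1a},s_{2b},s_{3c}$. With $\omega(s,t)=(s-t)^2/(s^2+t^2)$, define

$$\Delta(X)=\sum_{abc}M_{abc}^2\big[\omega(s_{1a},s_{2b})+\omega(s_{2b},s_{3c})+\omega(s_{3c},s_{1a})\big]+\sum_{i=1}^3\|R_i-R_i^\Gamma\|^2. \tag{1}$$

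The first sum runs over nonzero entries and charges those that join unequal singular values. Note that $\omega(s,t)$ is comparable to $\min\{1,\log^2(s/t)\}$. The equations of [3] say that $R_i^2=(R_i^2)^\Gamma$, and the second sum is a square-root version of them.

**Theorem 1** *There is an absolute constant $C$ such that every real 3D tensor and every $1\le k\le\min_i n_i$ satisfy*

$$\max\{\tau_k,\ \Delta(X)/36\}\ \le\ J_k\ \le\ \big(\sqrt{\tau_k}+C\sqrt{\Delta(X)}\big)^2.$$

This follows from a stability theorem.

**Theorem 2** *The distance from a real 3D tensor $X$ to the set of odeco tensors satisfies* $\Delta(X)/36\le \operatorname{dist}(X)^2\lesssim\Delta(X)$.

Indeed, $J_k\ge\operatorname{dist}(X)^2$, and $J_k\ge\tau_k$ by Eckart-Young. Let $Y$ be a nearest odeco tensor and $Y_k$ the sum of its $k$ largest terms. The absolute coefficients of $Y$ are the singular values of $Y_{(1)}$, so $\|Y-Y_k\|\le\sqrt{\tau_k}+\|X-Y\|$. Hence

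$$\sqrt{J_k}\le\sqrt{\tau_k}+2\|X-Y\|. \tag{2}$$

**Remark 1** *As with the SVD, the truncations of one decomposition satisfy the upper bound for all $k$.*

The proof of Theorem 2 has four parts.

A) $\sqrt\Delta$ is Lipschitz, which gives the lower bound (§2.3).

B) All nearly isolated rank-1 terms can be split off with total squared error $O(\Delta)$ (§2.4).

C) A tensor with nearly flat spectra and small $\Delta$ has such a term (§2.5). This is the main step.

D) Consequently, what remains after B) has squared norm $O(\Delta)$ (§2.6).

### 2.3. Lower bound

From the definition, $\Delta$ is homogeneous of degree two and is unchanged by rotations and zero padding. It is additive over sums that are orthogonal in all three indices. In particular, it vanishes on odeco tensors. The lower bound therefore follows from the next lemma.

**Lemma 3** $|\sqrt{\Delta(X)}-\sqrt{\Delta(X')}|\le6\|X-X'\|$.

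*Proof.* Let $A,B$ be symmetric matrices with eigenpairs $(a_p,x_p)$, $(b_q,y_q)$. For a function $f$ with values in a Hilbert space,

$$\|f(A)-f(B)\|^2=\sum_{pq}\|f(a_p)-f(b_q)\|^2\langle x_p,y_q\rangle^2\le \operatorname{Lip}(f)^2\|A-B\|^2.$$

Apply this to the dilation $\begin{pmatrix}0&X_{(i)}\\X_{(i)}^T&0\end{pmatrix}$. Taking $f(s)=|s|$ shows that $X\mapsto R_i$ is $\sqrt2$-Lipschitz, as in [1].

Next let $\xi(s)\in L^2(0,\infty)$ be the function $x\mapsto\sqrt2\,s e^{-s^2x}$. For $s,t>0$, it is a unit vector and

$$\|\xi(s)-\xi(t)\|^2=2\omega(s,t),\qquad \|s\xi(s)-t\xi(t)\|^2=\frac{(s^2-t^2)^2}{s^2+t^2}\le2(s-t)^2.$$

Taking $f(s)=s\xi(|s|)$ shows that $X\mapsto\xi(\sigma_i)X$ is $\sqrt2$-Lipschitz.

Now $\sqrt\Delta$ is the norm of a vector with three blocks $(\xi(\sigma_i)X-\xi(\sigma_j)X)/\sqrt2$ and three blocks $R_i-R_i^\Gamma$. Its squared Lipschitz constant is at most $3\cdot4+3\cdot8=36$. □

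### 2.4. Splitting off rank-1 terms

We view $X$ as a trilinear form. Unit vectors $(x,y,z)$ form a *$\gamma$-sharp triple at level $t>0$* if

$$X(x,y,z)\ge(1-\gamma)t,\qquad \|X(x,\cdot,\cdot)\|,\ \|X(\cdot,y,\cdot)\|,\ \|X(\cdot,\cdot,z)\|\le t.$$

Fix $\gamma_0=10^{-4}$ and $h=\gamma_0/6$. The *windows* of parity $\pi\in\{0,1\}$ are the intervals $(Te^{-4h},T)$ with $T=e^{(4j+2\pi)h}$, $j\in\mathbb Z$. The *center* of a window is $[Te^{-3h},Te^{-h}]$. Windows of one parity are disjoint, and the centers of both parities cover $(0,\infty)$.

**Lemma 4** *There is an absolute $\gamma>0$ with the following property. For every $X$ and either parity, there are orthogonal projectors $Q_1,Q_2,Q_3$ on the three index spaces, and an odeco $Y$ with factors in their ranges, such that*

$$\|X-Y-\bar X\|^2\lesssim\Delta(X),\qquad \bar X=(I-Q_1)(I-Q_2)(I-Q_3)X.$$

*Moreover, $Q_1x\ne0$ for every $\gamma$-sharp triple $(x,y,z)$ whose level lies in a center of that parity.*

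*Proof.* We treat one window at a time, scaled so that $T=1$.

**Step-1: localization.** Let $P_i$ be the spectral projector of $\sigma_i$ for the window. Define $\epsilon^2$ by (1) with two restrictions. In the first sum, keep only entries with at least one singular value in the window. In the second, compress $R_i-R_i^\Gamma$ on both sides by the tensor product of the other two projectors. After undoing the scaling, the numbers $\epsilon^2$ for one parity sum to at most $3\Delta(X)$.

If a fixed bounded function $\chi$ vanishes outside the window and is Lipschitz in $\log s$, entrywise comparison gives

$$\|\chi(\sigma_i)X-\chi(\sigma_j)X\|\lesssim\epsilon. \tag{3}$$

Let $\phi$ equal 1 on $[e^{-7h/2},e^{-h/2}]$, vanish outside the window, and be linear in $\log s$ in between. Put $\phi_i=\phi(\sigma_i)$, $S=\phi_1\phi_2\phi_3X$ and $\Pi_i=S_{(i)}^TS_{(i)}$. The unfoldings of $S$ have operator norm at most 1. We claim that

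$$\|S-\phi_i^3X\|,\quad\|\phi_iS-\phi_jS\|,\quad\|\Pi_i-\Pi_i^\Gamma\|\ \lesssim\ \epsilon. \tag{4}$$

The first two bounds follow from (3). For the third, take $i=1$, $P=P_2\otimes P_3$ and $\psi(s)=\sqrt s\,\phi(s)^3$. By the first bound, $\Pi_1$ is within $O(\epsilon)$ of $P\psi(R_1)R_1\psi(R_1)P$. Also

$$\|R_1(\psi(R_1)-\psi(\sigma_2)\otimes I)\|=\|\psi(\sigma_1)X-\psi(\sigma_2)X\|\lesssim\epsilon.$$

So $\Pi_1$ is within $O(\epsilon)$ of $(\psi(\sigma_2)\otimes P_3)R_1(\psi(\sigma_2)\otimes P_3)$. This two-sided multiplication commutes with $\Gamma$, which proves (4).

**Step-2: peaks.** Consider the compact set of unit triples with $S(u,v,w)\ge1-\gamma_0$. For each of them, $\|S(u,\cdot,\cdot)-vw^T\|$ and $\|S(\cdot,v,w)-u\|$ are at most $\sqrt{2\gamma_0}$. Evaluating $S(u,v',w')$ in two ways gives

$$|\langle u,u'\rangle-\langle v,v'\rangle\langle w,w'\rangle|\le0.03,$$

and likewise for the other indices. The largest of the three absolute inner products, say $a$, thus satisfies $a\le a^2+0.03$. Hence all three are at most $0.06$, or all three are at least $0.91$.

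The second alternative is an equivalence relation with relatively open classes. So there are finitely many classes, each compact. Choose a maximizer $(u_j,v_j,w_j)$ of $S$ in each class, with value $\lambda_j$. It is a local maximum on the product of spheres, so $S(\cdot,v_j,w_j)=\lambda_ju_j$, and likewise for the other indices. In particular, the vectors lie in the ranges of the $P_i$.

Let $K_u,K_v,K_w$ be their Gram matrices and $\Lambda=\operatorname{diag}(\lambda_j)$. The unfoldings are contractions, so $\Lambda K_u\Lambda\preceq K_v\circ K_w$ and $\Lambda K_v\Lambda\preceq K_u\circ K_w$, where $\circ$ is the entrywise product. By the Schur product theorem,

$$\Lambda(K_v\circ K_w)\Lambda\preceq K_u\circ K_w\circ K_w.$$

The absolute row sums on the right are at most $1+0.06\|K_w\|_{op}$. Thus the largest operator norm $\kappa$ of the three Gram matrices satisfies $\kappa\le(1-\gamma_0)^{-4}(1+0.06\kappa)$, and $\kappa\le2$. Their entrywise products also have operator norm at most 2. Therefore, for any matrix $A$,

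$$\sum_j\|Au_j\|^2\le2\|A\|^2,\qquad\sum_j\|A(v_j\otimes w_j)\|^2\le2\|A\|^2, \tag{5}$$

and likewise for the other indices.

**Step-3: residuals.** Dropping the subscript $j$, write

$$S(u,\cdot,\cdot)=\lambda vw^T+E_1,\quad S(\cdot,v,\cdot)=\lambda uw^T+E_2,\quad S(\cdot,\cdot,w)=\lambda uv^T+E_3.$$

By stationarity, each $E_i$ is annihilated on the left and right by the corresponding two vectors. Also $\|E_i\|^2\le2\gamma_0$. Direct substitution gives

$$(\Pi_1-\Pi_1^\Gamma)(v\otimes w)=\lambda E_1-E_3^TE_2.$$

Apply this identity at the index with the largest $\|E_i\|$, and absorb the quadratic term. Then (4) and (5) give $\sum_{ij}\|E_{ij}\|^2\lesssim\epsilon^2$.

For $j\ne l$ we have

$$\lambda_l\langle u_j,u_l\rangle=\lambda_j\langle v_j,v_l\rangle\langle w_j,w_l\rangle+\langle E_{1j},v_lw_l^T\rangle.$$

So $(1-\gamma_0)\|K_u-I\|\le0.06\|K_v-I\|+O(\epsilon)$, and cyclically. Hence

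$$\|K_u-I\|,\ \|K_v-I\|,\ \|K_w-I\|\lesssim\epsilon. \tag{6}$$

**Step-4: return to $X$.** We have

$$(\phi_1S-\phi_2S)(\cdot,v,w)=\lambda\phi_1u-\lambda\langle\phi_2v,v\rangle u-E_3\phi_2v.$$

With $c_j=\langle\phi_1u_j,u_j\rangle$, it follows that $\sum_j\|\phi_1u_j-c_ju_j\|^2\lesssim\epsilon^2$. The same bound then holds for $\phi_1^3u_j-c_j^3u_j$. These vectors lie in the range of $P_1$, and $\|P_1X_{(1)}\|_{op}\le1$. So (4) and (5) give

$$\sum_j\|c_j^3X(u_j,\cdot,\cdot)-S(u_j,\cdot,\cdot)\|^2\lesssim\epsilon^2.$$

Here $c_j\ge\|\phi_1u_j\|^2\ge\lambda_j^2\ge1/2$. Thus the slices $X(u_j,\cdot,\cdot)$ are close to multiples of $v_jw_j^T$. The best coefficients are $m_j=X(u_j,v_j,w_j)\in[-1,1]$, so

$$\sum_j\|X(u_j,\cdot,\cdot)-m_jv_jw_j^T\|^2\lesssim\epsilon^2.$$

Let $Q_1,Q_2,Q_3$ project onto the spans of the three families, and put $Y'=\sum_jm_ju_j\otimes v_j\otimes w_j$. By (6), $\|Q_1-\sum_ju_ju_j^T\|\lesssim\epsilon$. Hence $\|Q_1X-Y'\|\lesssim\epsilon$, and likewise for $Q_2,Q_3$.

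By (6), each Gram matrix has nullity $O(\epsilon^2)$. Delete as many terms of $Y'$ as the largest nullity. Then replace each factor matrix by a nearest matrix with orthonormal columns in the range of $Q_i$. By (5) and (6), these changes have norm $O(\epsilon)$. We obtain an odeco $Y$ with $\|Q_iX-Y\|\lesssim\epsilon$ for all $i$.

Now add the projectors, and the rescaled tensors $Y$, over all windows of the given parity. Different windows are orthogonal, so the sum $Y$ is odeco and $\|Q_iX-Y\|^2\lesssim\Delta(X)$. The error bound follows from

$$X-\bar X-Y=(Q_1X-Y)+(I-Q_1)(Q_2X-Y)+(I-Q_1)(I-Q_2)(Q_3X-Y).$$

**Step-5: sharp triples.** Let $(x,y,z)$ be $\gamma$-sharp at a level $t$ in the center of the window with $T=1$. The polar decomposition and Cauchy-Schwarz give

$$X(x,y,z)^2\le\langle x,\sigma_1x\rangle\langle y\otimes z,R_1(y\otimes z)\rangle\le t\langle x,\sigma_1x\rangle.$$

As $\|\sigma_1x\|\le t$, we get $\|(\sigma_1-t)x\|^2\le4\gamma t^2$. So $\|x-\phi_1x\|\lesssim\sqrt\gamma$, and likewise for $y,z$. Replacing the vectors one at a time yields

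$$S(x,y,z)\ge(1-\gamma)e^{-3h}-O(\sqrt\gamma)\ge1-\gamma_0$$

for small $\gamma$. The triple therefore belongs to a class from Step-2, and $|\langle x,u_j\rangle|\ge0.91$ for some $j$. □

### 2.5. Existence of a rank-1 term

**Proposition 5** *For every $\gamma\in(0,1)$ there is $\eta>0$ with the following property. Let $S\ne0$ be an $n_1\times n_2\times n_3$ tensor whose unfoldings have operator norm at most 1. Suppose that $n_i\le(1+\eta)\|S\|^2$ for all $i$ and $\Delta(S)\le\eta\|S\|^2$. Then $S(u,v,w)\ge1-\gamma$ for some unit vectors $u,v,w$.*

We look for a matrix of least rank that almost commutes with the slices of $S$. Lowering the rank increases the errors. Two correction steps restore them, so nothing accumulates with the dimension.

*Proof.* Let $S_a$, $a\le n_3$, be the $n_1\times n_2$ slices. On $\mathbb R^n$, $n=n_1+n_2$, put

$$L_a=\begin{pmatrix}0&S_a\\S_a^T&0\end{pmatrix},\qquad C_{ab}=[L_a,L_b],\qquad N=I-\sum_{ab}L_aL_bL_aL_b.$$

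The bounds on the unfoldings give $\sum_aL_a^2\preceq I$ and

$$\sum_a\|YL_a\|^2\le\|Y\|^2,\qquad\Big\|\sum_aY_aL_a\Big\|^2\le\sum_a\|Y_a\|^2,\qquad\sum_a\langle Y,S_a\rangle^2\le\|Y\|^2. \tag{7}$$

We use these and their transposes throughout. Let $B=\sum_{ab}L_aL_b^2L_a$. Summing $D^TD$ over $D=L_aL_b\pm L_bL_a$ gives $2B\pm2(I-N)$. Therefore

$$0\preceq I-\sum_aL_a^2\preceq I-B\preceq N\preceq2I,\qquad\sum_{ab}C_{ab}^TC_{ab}\preceq2N. \tag{8}$$

Write $R=R_3(S)$ and $\Pi=R^2$. As operators on $n_1\times n_2$ matrices,

$$\Pi(Y)=\sum_a\langle S_a,Y\rangle S_a,\qquad\Pi^\Gamma(Y)=\sum_aS_aY^TS_a.$$

We have $\|R-\Pi\|^2\le n_3-\|S\|^2\le\eta\|S\|^2$ and $\langle R,R^\Gamma\rangle\ge(1-\eta/2)\|S\|^2$. Hence

$$\operatorname{tr}N=n-2\langle\Pi,\Pi^\Gamma\rangle\lesssim\sqrt\eta\,n. \tag{9}$$

**Five rules.** For $n\times n$ matrices $Z$ and $n_3\times n_3$ matrices $Q$, define

$$\nu(Z)^2=\sum_a\|[L_a,Z]\|^2+\|N^{1/2}Z\|^2+\|ZN^{1/2}\|^2,$$

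$$\Theta(Q)=\sum_{ab}Q_{ab}L_aL_b,\qquad(Q\cdot L)_a=\sum_bQ_{ab}L_b.$$

The seminorm $\nu$ is invariant under transposition. The map $\Theta$ preserves positivity, $\Theta(I)\preceq I$, and $\|\Theta(Q)\|\le\|Q\cdot L\|\le\sqrt2\|Q\|$. For $Q\succeq0$ we have $\operatorname{tr}\Theta(Q)\le2\operatorname{tr}Q$. Let

$$\tilde N_{ab}=\sum_c\langle C_{ca},C_{cb}\rangle+\langle N^{1/2}L_a,N^{1/2}L_b\rangle.$$

Then $\tilde N\succeq0$ and $\operatorname{tr}\tilde N\le3\operatorname{tr}N$. Call $Z$ *even* if it is symmetric and block diagonal, $Z=\operatorname{diag}(Z_1,Z_2)$.

(a) *If $Z$ is symmetric and $f$ is 1-Lipschitz with $f(0)=0$, then $\nu(f(Z))\le\nu(Z)$.*

Compare the commutators entrywise in an eigenbasis of $Z$, and use $f(Z)^2\preceq Z^2$.

(b) $\sum_a\nu(ZL_a)^2\lesssim\nu(Z)^2$.

Use (8) with $[L_c,ZL_a]=[L_c,Z]L_a+ZC_{ca}$ and $ZL_aN^{1/2}=L_aZN^{1/2}+[Z,L_a]N^{1/2}$.

(c) *If $0\preceq G\preceq I$ and $g=\Theta(G)$, then $\|[g,Z]\|$, $\nu(Zg)$ and $\nu(gZ)$ are $O(\nu(Z))$.*

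The first bound is the Leibniz rule with (7). It also handles the terms of $\nu(Zg)$ that contain $N$. For the other term,

$$[L_c,Zg]=[L_c,Z]g+\sum_{ab}G_{ab}\big(ZC_{ca}L_b+L_aZC_{cb}+[Z,L_a]C_{cb}\big).$$

The first three terms are bounded by (7) and (8). For the last, expanding the commutator and using (7) gives $\sum_c\|\sum_bY_bC_{cb}\|^2\le4\sum_b\|Y_b\|^2$. The bound for $gZ$ follows by transposition.

(d) *For symmetric $Q$, $\nu(\Theta(Q))^2\lesssim\operatorname{tr}(Q^2\tilde N)$.*

Apply (7) to $[L_c,\Theta(Q)]=\sum Q_{ab}(C_{ca}L_b+L_aC_{cb})$ and to $N^{1/2}\Theta(Q)=\sum Q_{ab}N^{1/2}L_aL_b$.

(e) *For even $Z$, put $(Q_Z)_{ab}=\langle S_a,Z_1S_b\rangle$. Then*

$$\|Q_Z\|\le\|Z\|,\qquad\|Q_Z\cdot L-(ZL_a)_a\|\lesssim\nu(Z),\qquad\|\Theta(Q_Z)-Z\|\lesssim\nu(Z).$$

The first bound is (7). The upper right block of $(Q_Z\cdot L)_b$ is $\Pi(Z_1S_b)$. Take partial traces over the second index. Both $\Pi^2$ and $(\Pi^\Gamma)^2$ give $\sum\langle S_a,S_b\rangle S_aS_b^T\preceq I$. Both mixed products give the first diagonal block of $I-N$. Hence

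$$\sum_b\|(\Pi-\Pi^\Gamma)(Z_1S_b)\|^2\le\|(\Pi-\Pi^\Gamma)(Z_1\otimes I)\|^2\le2\operatorname{tr}(Z^2N).$$

Next, $\Pi^\Gamma(Z_1S_b)$ is the upper right block of

$$\sum_aL_aL_bZL_a=\sum_aC_{ab}ZL_a+L_b\sum_aL_aZL_a.$$

By (7) and (8), $\sum_aL_aZL_a$ is within $O(\nu(Z))$ of $Z$, and the displayed family is within $O(\nu(Z))$ of $(L_bZ)_b$, hence of $(ZL_b)_b$. The lower left blocks follow by transposition. This proves the second bound. Multiplying by $L_b$ and summing over $b$ proves the third.

**Step-1: a filter.** We choose a large integer $A$, and then small numbers $\theta$, $\epsilon\le\theta$ and $\eta$, in that order. Let $C_1$ be the absolute constant in Step-3 below, which does not depend on these choices. Set

$$p=\lfloor1/(2C_1^2\theta^2)\rfloor,\qquad q=4A(p+1),\qquad F(x)=x^{q+1}-\tfrac12x^{p+1}.$$

Let $G_0$ be the spectral projector of $\tilde N$ for $[0,\epsilon^2]$. Let $G$ maximize $\operatorname{tr}F(\Theta(G))$ over $0\preceq G\preceq G_0$. Put

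$$g=\Theta(G),\qquad\ell(Z)=\|(I-g)^{1/2}Z\|.$$

For symmetric $Q$, the matrix $G-sGQ^2G$ is feasible for small $s>0$. Differentiating at $s=0$ gives

$$\operatorname{tr}\big[(g^q-\kappa g^p)\,\Theta(GQ^2G)\big]\ge0,\qquad\kappa=\frac{p+1}{2(q+1)}\ge\frac1{10A}. \tag{10}$$

For even $Z$, the last inequality in (7) gives

$$\|(I-G)Q_Z\|^2\le\operatorname{tr}\big[Z^2\Theta((I-G)^2)\big]\le\ell(Z)^2. \tag{11}$$

Call an even $Z$ *admissible* if $\|Z\|=1$, $\nu(Z)\le\theta$ and $\ell(Z)\le\theta$. On $[0,1]$ we have $\frac12-(q+1)(1-x)\le F(x)\le x/2$. Comparing $G$ with $G_0$ therefore gives

$$\operatorname{tr}(I-g)\le2(q+1)\operatorname{tr}(I-\Theta(G_0))\le2(q+1)(1+6\epsilon^{-2})\operatorname{tr}N.$$

By (9), $I/\sqrt n$ is admissible when $\eta$ is small.

Take an admissible $Z$ with $r=\operatorname{rank}Z_1$ minimal. The families $(Z_1S_a)_a$ and $(S_aZ_2)_a$ differ by at most $\theta$. By (8), their norms are within $\theta$ of $\|Z_1\|$ and $\|Z_2\|$. So $\|Z_i\|^2=\frac12+O(\theta)$, and $r\ge1$. Suppose that $r\ge2$.

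**Step-2: reducing $\nu$.** Put $Z'=\Theta(GQ_ZG)$, which is even. By (d), (e) and (11),

$$\nu(Z')\lesssim\epsilon,\qquad\|Z'-Z\|\lesssim\theta,\qquad\ell(Z')\lesssim\theta.$$

**Step-3: reducing the rank.** The matrices $W_{ab}=\frac12(Z'L_aL_b+L_bL_aZ')$ are even. Commuting the factors shows that this family is within $O(\epsilon)$ of $(Z'L_aL_b)_{ab}$. Together with (b), this gives

$$\sum\nu(W_{ab})^2\lesssim\epsilon^2,\qquad\sum\ell(W_{ab})^2\lesssim\theta^2. \tag{12}$$

Let $D_{ab}$ be the first block of $W_{ab}$, and let $P$ project onto the range of $Z_1$. The family $D_{ab}$ is within $O(\theta)$ of $V_{ab}=Z_1S_aS_b^T$. By (7) and (8),

$$PV_{ab}=V_{ab},\qquad\sum\|V_{ab}\|^2\ge\|Z_1\|^2-\theta^2,\qquad\sum\langle V_{ab},P\rangle^2\le\|Z_1\|^2.$$

Since $\|P\|^2=r\ge2$, for small $\theta$ we obtain

$$\sum\operatorname{dist}(D_{ab},\mathbb RP)^2\ge\tfrac15,\qquad\sum\|(I-P)D_{ab}\|^2\lesssim\theta^2. \tag{13}$$

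For a symmetric $D$, let $t_\pm$ be the positive part of the $r$-th largest eigenvalue of $\pm D$. Let $f_\pm(x)=\max\{\pm x-t_\pm,0\}$. Both $f_\pm(D)$ have rank less than $r$. We claim that

$$\operatorname{dist}(D,\mathbb RP)\lesssim\|f_+(D)\|+\|f_-(D)\|+\|(I-P)D\|. \tag{14}$$

To see this, put $D^\circ=D-f_+(D)+f_-(D)$ and $\delta=\|(I-P)D^\circ\|$. By symmetry, assume $t=t_+\ge t_-$. If $t=0$, then $D^\circ=0$. Otherwise $\|D^\circ\|_{op}=t$, and $D^\circ P'=tP'$ for some orthogonal projector $P'$ of rank $r$. Then

$$\|D^\circ-tP'\|^2=\|D^\circ\|^2-rt^2\le\delta^2,\qquad t\|P-P'\|=\sqrt2\,\|(I-P)D^\circ P'\|\le\sqrt2\,\delta.$$

This proves (14).

Apply the functions $f_\pm$ belonging to $D_{ab}$ to the whole matrix $W_{ab}$. By (13) and (14), the total squared norm of the resulting matrices is at least an absolute positive constant. These functions increase neither $\nu$ nor $\ell$. By (12) and averaging, one of the matrices, after normalization, is an even $Y$ with

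$$\|Y\|=1,\qquad\operatorname{rank}Y_1<r,\qquad\nu(Y)\le C_1\epsilon,\qquad\ell(Y)\le C_1\theta.$$

**Step-4: reducing $\ell$.** Put $Q=Q_Y$. By (e) and (11), the family $(QG)\cdot L$ is within $O(\theta)$ of $(YL_a)_a$. So $\Theta(GQ^2G)=\sum_a((QG)\cdot L)_a^2$ is within $O(\theta)$ in trace norm of $Y(\sum L_a^2)Y$, and hence of $Y^2$. Now (10) and $x^p\ge1-p(1-x)$ give

$$m:=\operatorname{tr}(g^qY^2)\ge\kappa\big(1-p\,\ell(Y)^2\big)-O(\theta)\ge\frac1{40A},$$

provided $\theta$ is small in terms of $A$.

Let $\mu$ be the probability measure on $[0,1]$ with $\int f\,d\mu=\operatorname{tr}(f(g)Y^2)$. Using $1-x\le q^{-1}\log x^{-q}$ and Jensen's inequality for the measure $x^q\,d\mu/m$,

$$\frac{\ell(g^{q/2}Y)^2}{\|g^{q/2}Y\|^2}=\frac1m\int(1-x)x^q\,d\mu\le\frac{\log(1/m)}q\le\frac{C_1^2\theta^2\log(40A)}{2A}.$$

We choose $A$, depending only on $C_1$, so that this is at most $\theta^2/4$.

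The matrix $\hat Y=g^{q/4}Yg^{q/4}$ is even, and its first block has rank less than $r$. By (c), both $\nu(\hat Y)$ and $\|\hat Y-g^{q/2}Y\|$ are at most $C(q)\epsilon$. For small $\epsilon$, the matrix $\hat Y/\|\hat Y\|$ is therefore admissible. This contradicts minimality, so $r=1$.

**Step-5: the rank-1 term.** Rescale $Z$ so that $Z_1=uu^T$ with $\|u\|=1$. Then $\nu(Z)\lesssim\theta$ and $\|Z_2\|\le1+O(\theta)$. Put $y_a=S_a^Tu$ and $\Sigma=\sum y_ay_a^T$. We have

$$1-O(\theta)\le\operatorname{tr}\Sigma\le1,\qquad\sum\|y_a-Z_2y_a\|^2\lesssim\theta^2.$$

Thus $\langle\Sigma,Z_2\rangle\ge1-O(\theta)$, and

$$\|S(u,\cdot,\cdot)\|_{op}^2=\|\Sigma\|_{op}\ge\|\Sigma\|^2\ge1-O(\theta).$$

Taking $\theta$ small in terms of $\gamma$ completes the proof. □

### 2.6. Upper bound

Fix $\gamma$ as in Lemma 4.

**Lemma 6** *Let $P_1,P_2,P_3$ be orthogonal projectors on the three index spaces and $\bar X=P_1P_2P_3X$. If no $\gamma$-sharp triple of $X$ lies in their ranges, then*

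$$\|\bar X\|^2\lesssim\Delta(\bar X)+\sum_i\|P_iX-\bar X\|^2.$$

*Proof.* The matrices $N_i=P_iX_{(i)}X_{(i)}^TP_i-\bar X_{(i)}\bar X_{(i)}^T$ are positive semidefinite and have traces $\|P_iX-\bar X\|^2$. Suppose that $\bar X\ne0$ and

$$\Delta(\bar X)+\sum_i\operatorname{tr}N_i\le\delta^4\|\bar X\|^2$$

for a small absolute constant $\delta$. We will find a sharp triple.

We use a random spectral cut, in the manner of Connes [5]. Divide the axis of $\log s$ into intervals of length $\delta$ with a uniformly random shift. Two numbers $s,t$ are separated with probability $O(\sqrt{\omega(s,t)}/\delta)$. Delete every entry of the HOSVD core of $\bar X$ whose three singular values are not in one interval. By Cauchy-Schwarz, some shift deletes squared norm $O(\delta)\|\bar X\|^2$. What remains is an orthogonal sum of blocks $B_j$, and Lemma 3 gives $\sum_j\Delta(B_j)\lesssim\delta\|\bar X\|^2$.

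Let $t_j$ be the upper end of the $j$-th interval on the $s$ axis, and $n_{ij}$ the number of singular values of $\bar X_{(i)}$ in it. The unfoldings of $B_j$ have operator norm at most $t_j$. So $t_j^2n_{ij}\ge\|B_j\|^2$, while $\sum_jt_j^2n_{ij}\le e^{2\delta}\|\bar X\|^2$. By averaging, some nonzero block $B$ satisfies, after scaling so that its $t_j$ is 1,

$$\Delta(B)+\sum_i\big(n_i^B-\|B\|^2+\operatorname{tr}N_i^B\big)\lesssim\delta\|B\|^2.$$

Here $n_i^B$ are its dimensions and $N_i^B$ is the compression of $N_i$ to its $i$-th index space.

In each index, remove the eigenvectors of $N_i^B$ with eigenvalue above $\sqrt\delta$. There are $O(\sqrt\delta)\|B\|^2$ of them, and each removes squared norm at most 1. By Lemma 3, the remaining tensor satisfies the hypotheses of Proposition 5 with $\eta=O(\sqrt\delta)$. For small $\delta$, its index spaces contain unit vectors with $X(x,y,z)\ge1-\gamma/2$. Also

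$$\|X(x,\cdot,\cdot)\|^2=\|\bar X(x,\cdot,\cdot)\|^2+\langle x,N_1x\rangle\le1+\sqrt\delta,$$

and likewise for $y,z$. For small $\delta$ this triple is $\gamma$-sharp, a contradiction. □

*Proof of Theorem 2.* Apply Lemma 4 to $X$ with parity 0, obtaining $Y_0$ and $\bar X_0$. By additivity and Lemma 3, $\Delta(\bar X_0)=\Delta(Y_0+\bar X_0)\lesssim\Delta(X)$. Apply Lemma 4 with parity 1 to $\bar X_0$, inside the three complementary subspaces, obtaining $Y_1$ and $\bar X_1$. Then $Y=Y_0+Y_1$ is odeco, and

$$X=Y+\bar X_1+E,\qquad\|E\|^2+\Delta(\bar X_1)\lesssim\Delta(X).$$

Let $P_i$ project onto the subspaces left after both rounds. A sharp triple of $X$ in these subspaces would also be sharp for $\bar X_0$ at the same level. That level lies in a center of parity 0 or 1, so one of the two rounds excludes the triple. Finally, $P_iX-\bar X_1=P_iE$. Lemma 6 gives $\|\bar X_1\|^2\lesssim\Delta(X)$, and so $\|X-Y\|^2\lesssim\Delta(X)$. □

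## 3. D-1 factorization with diagonal cores

### 3.1. Error analysis

In a D-1 factorization [6], all samples share the factors and the data index is left uncompressed. Let $X\in\mathbb R^{n_1\times\cdots\times n_d\times n}$ hold $n$ samples. With diagonal cores, the optimal error is

$$J_k=\min\Big\|X-\sum_{p=1}^ku_p^{1}\otimes\cdots\otimes u_p^{d}\otimes c_p\Big\|^2.$$

Each family $\{u_p^i\}_p$ is orthonormal, and the vectors $c_p\in\mathbb R^n$ are arbitrary. The case $n=1$ is odeco approximation of order $d$.

For $2\le j\le d$, let $X^{[j]}$ be the 3D tensor whose indices are index 1, index $j$, and all the others merged. Put $\Delta_j=\Delta(X^{[j]})$, and define $\tau_k$ from $X_{(1)}$ as before.

**Theorem 7** *For real data, $d\ge3$ and $1\le k\le\min_{i\le d}n_i$,*

$$\max\Big\{\tau_k,\ \max_j\frac{\Delta_j}{36}\Big\}\le J_k\le\Big(\sqrt{\tau_k}+C\Big(\sum_{j=2}^d\Delta_j\Big)^{1/2}\Big)^2,$$

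*where $C$ is an absolute constant.*

*Proof.* Since $d\ge3$, the merged index contains an orthonormal factor. Every feasible tensor is therefore odeco in each grouping. Theorem 1 gives the lower bound.

For the upper bound, let $\epsilon_j=\operatorname{dist}(X^{[j]})^2\lesssim\Delta_j$, and relabel so that $\epsilon_2$ is smallest. Let $\{x_p^j\}$ and $\{y_p^j\}$ be the first two factors of a nearest odeco tensor to $X^{[j]}$. Complete $\{y_p^j\}$ to an orthonormal basis, with $x_p^j=0$ for the added indices. The projector

$$P_j=\sum_px_p^j(x_p^j)^T\otimes y_p^j(y_p^j)^T,$$

acting on indices 1 and $j$, satisfies $\|X-P_jX\|^2\le\epsilon_j$.

For $j\ge3$, match $p$ with $q$ if $\langle x_p^2,x_q^j\rangle^2>1/2$. By orthonormality, each index is matched at most once. Let $P_j'$ project indices 2 and $j$ onto the span of the matched vectors $y_p^2\otimes y_q^j$.

The operator $(I-P_2)+(I-P_j)$ is positive semidefinite and block diagonal with respect to the pairs $(p,q)$. On an unmatched block, its least eigenvalue is at least $1-|\langle x_p^2,x_q^j\rangle|>1/4$. Hence $\|X-P_j'X\|^2\le4(\epsilon_2+\epsilon_j)$.

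The projectors $P_2,P_3',\dots,P_d'$ commute. So $Y=P_2P_3'\cdots P_d'X$ satisfies $\|X-Y\|^2\le8\sum_j\epsilon_j$. It has shared orthonormal factors and diagonal cores, and the singular values of $Y_{(1)}$ are the norms $\|c_p\|$. Truncating it as in (2) completes the proof. □

### 3.2. Using the bounds to choose the model

Suppose a squared error tolerance $\delta$ is given. If some $\Delta_j$ exceeds $36\delta$, no number of terms meets the tolerance, and the diagonal model can be rejected without fitting it. If $\sum_j\Delta_j$ is negligible compared with $\tau_k$, then $J_k=(1+o(1))\tau_k$, uniformly in all dimensions. In that regime $k$ can be chosen from the eigenvalues, as in PCA.

### 3.3. Time complexity

For an $n\times n\times n$ tensor, evaluating (1) takes three SVDs and $O(n^5)$ further arithmetic operations. The theorems estimate the optimal error. We do not claim an efficient algorithm for finding the factors.

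## 4. Examples

**Eigenvalues alone are not enough.** Let $X_{abc}=\operatorname{Re}(i^{a+b+c})/\sqrt2$ for $a,b,c\in\{0,1\}$. All three covariance matrices equal $I$, as they do for the diagonal tensor with two unit entries. For that diagonal tensor, $J_2=0$. For $X$, the two slices anticommute and $\langle R_j,R_j^\Gamma\rangle=0$ for each $j$. So $\Delta(X)=12$ and $J_2\ge1/3$, although every eigenvalue tail is zero at $k=2$.

**A global normalization is not enough.** Add to this $X$ an orthogonal rank-1 term of size $t$. The residual of the quadratic equations of [3] does not change. Divided by any positive power of a norm of the tensor, it tends to zero as $t\to\infty$. Yet $\Delta$ stays equal to 12, so the squared distance stays at least $1/3$.

**Three compressed indices are needed.** For $d=2$ and the single sample $I_2$, we have $J_2=0$ but $\Delta>0$. Thus Theorem 7 fails for collections of matrices.

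## 5. Conclusion

For real 3D tensors, the optimal squared error with orthonormal factors and a diagonal core is the Eckart-Young tail plus the explicit quantity (1), up to absolute constants. For D-1 factorizations with $d\ge3$ compressed indices, the same quantities determine the error within a factor $O(d)$. Our proof gives no practical value for the upper constant, and it does not treat two compressed indices.
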